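\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\md}{\,{\rm d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uV}{\underline{V}}

\theoremstyle{definition}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Def}[Lem]{Definition}
\newtheorem{Bem}[Lem]{Remark}
\newtheorem{Satz}[Lem]{Proposition}
\newtheorem{Thm}[Lem]{Theorem}
\newtheorem{Bsp}[Lem]{Example}

\title{Unrestricted Consumption under a Gaussian Moving Average as a Discount Rate: The Limits of Barrier Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
An agent with a linearly growing wealth maximises the expected discounted consumption. For an Ornstein--Uhlenbeck discount rate, Eisenberg showed that it is optimal to consume whenever the rate lies above a barrier. We determine how far this extends among Gaussian moving averages whose kernel is continuously differentiable, decays at least cubically together with its derivative, and has a non-zero initial value and a non-zero integral. Unless the kernel is a single exponential, the supremum over all barrier strategies, time-dependent ones included, is strictly smaller than the value for every long-term yield $b>0$, and it is a vanishing fraction of the value as $b\downarrow0$. We find the exact asymptotics of this fraction, also for the strategies which decide from the last $L$ time units of the rate when to consume the whole capital. In the genuinely multi-factor Vasicek models of this class, no finite $L$ removes either loss.

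\vspace{6pt}\noindent
{\it 2020 Mathematics Subject Classification:} Primary 93E20; Secondary 60G40, 60G15, 91G30
\end{abstract}

\section{Introduction}
In the subtitle of his \emph{Theory of Interest}, Irving Fisher traces interest back to the ``impatience to spend income'' and the opportunity to invest it. When the rate of interest fluctuates and may become negative, the impatience comes and goes, and a household has to decide when to spend. It would like to take this decision by looking at the current rate.

Eisenberg \cite{eis} showed that this is possible if the wealth is a linear function of time, the consumption is unrestricted and the short rate is an Ornstein--Uhlenbeck (OU) process with a positive long-term yield. One should then consume everything while the rate is above a constant barrier, and save otherwise. Related consumption and dividend problems have been studied for a geometric Brownian discount factor and for restricted rates \cite{eis1}, for Cox--Ingersoll--Ross dynamics \cite{bdfg,em}, and for an OU rate with an exogenous time horizon \cite{eks}. In all of these works, the randomness in the discounting comes from a one-dimensional Markov process.

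How much does a barrier lose if the rate has a second factor, or a memory? A similar question has been debated for Bermudan swaptions, on the basis of simulations. Longstaff et al.\ \cite{lss} found single-factor exercise rules to be costly, whereas Andersen and Andreasen \cite{aa} and Svenstrup \cite{sven} found the loss insignificant if the rule is properly recalibrated. It is also well understood when a Gaussian short rate is Markovian, see Carverhill \cite{carv}. But the failure of the Markov property does not tell us how well a barrier performs, and we know of no earlier lower bound for the loss in the consumption problem.

Here we let the rate be a Gaussian moving average with a kernel $k$ which is smooth, decaying and non-degenerate in the sense of Assumption (A) below. We prove that a barrier strategy is optimal only in the OU case, and that for every other kernel it cannot even guarantee a fixed fraction of the value. Let $V$ be the value, and let $V_L$ be the supremum over all strategies which consume the whole capital at times selected from the last $L$ time units of the rate. Then
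\[
\frac{V_L}{V}\sim\exp\Big\{-(s-s_L)\sqrt{2\log(1/b)}+\frac{s^2-s_L^2}{2}\Big\}\qquad\text{as the long-term yield $b\downarrow0$.}
\]
The constant $s$ is the $L^2$-norm of $K(t)=\int_t^\infty k(u)\md u$, and $s_L$ is the norm of a projection of $K$. Barriers correspond to $L=0$, where $s_0=|K(0)|^2/(2\|K'\|)$. Thus their loss is governed by the deficit in the elementary inequality $|K(0)|^2\le2\|K\|\|K'\|$, which is an equality only for exponentials. The same constants appear when $b$ is fixed and the mean reversion is fast: barriers then collect asymptotically the fraction $s_0/s$ of the optimal gain over immediate consumption.

Several ingredients are classical. The change of measure is the one used in \cite{eis}, an instance of the factorisation of Hansen and Scheinkman \cite{hs}. For the decomposition of a monotone control into stopping times see \cite{bk}, for the growth of Gaussian maxima see \cite{pick}, and for the asymptotics of optimal stopping of independent variables see \cite{kk}. The shape of our formula is suggested by David and Galambos \cite{dg}: if one picks from many independent Gaussian pairs the one with the largest first component, the second component is its regression on the first plus an independent Gaussian residual. The main step below is to show that no rule with a bounded window, applied to dependent observations in continuous time, can profit from biasing this residual.

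Section 2 introduces the model and the constants $s_L$. Section 3 contains the bounds, leads up to the characterisation in Theorem \ref{main}, and closes with a two-factor example.

\section{The Model}
The wealth before consumption is $X_t=x+\mu t$ with $x\ge0$ and $\mu>0$. We write $\md X_t$ for the measure $x\delta_0(\md t)+\mu\md t$ on $\R_+$. Let $W$ be the canonical $d$-dimensional Brownian motion and $\{\mF_t\}$ its right-continuous natural filtration. The short rate is
\[
r_t=\tilde b+g(t)+\int_0^tk(t-u)\cdot\md W_u ,
\]
and we put $U_t=\int_0^tr_u\md u$ and $K(t)=\int_t^\infty k(u)\md u$. The following is in force throughout.

\medskip\noindent
\textbf{Assumption (A):} The function $g:\R_+\to\R$ is continuous, $k:\R_+\to\R^d$ is continuously differentiable, $|g(t)|+|k(t)|+|k'(t)|=O(t^{-3})$ as $t\to\infty$, $k(0)\ne0$ and $K(0)\neq0$.

\medskip\noindent
The last two conditions say that $r$ has a Brownian component and that the variance of $U_t$ grows linearly. We call the rate \emph{of OU type} if $k(t)=k(0)e^{-at}$ for some $a>0$. The model of \cite{eis} is $d=1$, $k(t)=\tilde\sigma e^{-at}$, $g(t)=(r_0-\tilde b)e^{-at}$. In a \emph{multi-factor Vasicek model}, $r-\tilde b$ is a linear functional of a stable multivariate OU process, so that $k$ has a rational Laplace transform. Wiener integrals of $C^1$ functions are defined pathwise by partial integration. If $d=1$, this gives a Volterra equation of the second kind for $W$, so that $\{\mF_t\}$ is generated by $r$, as in \cite{eis}.

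A strategy $C$ is admissible if it is adapted, right-continuous and non-decreasing with $C_{0-}=0$ and $C_t\le X_t$. Define
\[
V^C=\mE\Big[\int_{[0,\infty)}e^{-U_t}\md C_t\Big],\qquad V=\sup_CV^C,\qquad b:=\tilde b-\tfrac12|K(0)|^2 .
\]
The return of immediate consumption, $C=X$, is denoted by $\uV$. Integrands evaluated at an infinite time are zero.

One may assign a stopping time $\tau_t\ge t$ to the income received at time $t$. If the set $\{(t,\omega):\tau_t\le v\}$ belongs to $\mathcal B(\R_+)\otimes\mF_v$ for every $v$, then $C_v=\int\one_{[\tau_t\le v]}\md X_t$ is admissible and
\begin{equation}\label{family}
V^C=\int\mE\big[e^{-U_{\tau_t}}\big]\md X_t .
\end{equation}

\begin{Def}\label{def}
Let $0\le L<\infty$. A random closed set $\Gamma\subset\R_+$ has \emph{memory $L$} if
\[
\{\Gamma\cap[t,v]\ne\emptyset\}\in\sigma\big(r_u:\ (t-L)^+\le u\le v\big)\qquad\text{for all }0\le t\le v .
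\]
The corresponding strategy consumes the whole capital at the times in $\Gamma$, i.e.\ it is given by $\tau_t=\inf(\Gamma\cap[t,\infty))$. We write $V^\Gamma$ for its return, and $V_L$ for the supremum of $V^\Gamma$ over all sets with memory $L$. We also put $V_\infty:=V$.
\end{Def}

Here $\{\tau_t\le v\}=\{\Gamma\cap[t,v]\neq\emptyset\}$ and $t\mapsto\tau_t$ is non-decreasing and left-continuous, so \eqref{family} applies. For every closed $F\subset\R_+\times\R$, the set $\{t:(t,r_t)\in F\}$ has memory $0$. This covers all band strategies and all \emph{barrier strategies} $\Gamma=\{t:r_t\ge r^*(t)\}$, where $r^*:\R_+\to[-\infty,\infty]$ is lower semicontinuous. With memory $L$ one can also use lagged rates, moving averages or running maxima over the window.

\begin{Bem}
Proportional consumption does not beat $V_L$. Let $\md C_t=\kappa_t(X_t-C_t)\md t$, where $\kappa\ge0$ is progressive and locally bounded, and $\kappa_t$ depends on $r$ only through the window $[(t-L)^+,t]$. Take an independent unit Poisson process $\{(t_i,y_i)\}$ on $\R_+^2$. For each of its realisations, $\Gamma=\{t_i:y_i\le\kappa_{t_i}\}$ has memory $L$, and $C$ is the average of the corresponding strategies. Hence $V^C\le V_L$. On the other hand, we make no claim about rules whose consumption times depend on the current capital, since the capital can store information about the remote past.
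\end{Bem}

Let $Q$ be the law on the path space under which $B_t=W_t+K(0)t$ is a standard Brownian motion. Define
\[
\xi_t=\int_0^tk(t-u)\cdot\md B_u,\qquad Y_t=\int_0^tK(t-u)\cdot\md B_u,\qquad m(t)=-\int_0^t\big(g(u)+K(0)\cdot K(u)\big)\md u .
\]
None of these objects depends on $\tilde b$. We have $m'(t)=O(t^{-2})$, so $m$ has a finite limit $m_\infty$, and
\begin{equation}\label{rQ}
r_t=\tilde b-|K(0)|^2-m'(t)+\xi_t .
\end{equation}
In particular, $r$ may be replaced by $\xi$ in Definition \ref{def}. The variable $Y_t=\int_t^\infty\mE_Q[\xi_v|\mF_t]\md v$ is the expected total of all future deviations of the rate from its mean.

Below, $c$ denotes a large constant which may change from line to line. It depends only on $k$, $g$ and $L$. Both $G=\xi$ and $G=Y$ have bounded variance and fulfil $\mE_Q[(G_v-G_t)^2]\le c|v-t|$. Therefore, the Sudakov--Fernique and Borell--TIS inequalities \cite[Chapter 2]{at} give
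\begin{equation}\label{osc}
Q\Big[\sup_{|v-t|\le h}|G_v-G_t|>y\Big]\le c\,e^{-y^2/(ch)},\qquad \mE_Q\Big[\sup_{t\le v\le t+1}e^{Y_v}\Big]\le c
\end{equation}
for all $t,y\ge0$ and $0<h\le1$.

\begin{Lem}\label{lem:Q}
Let $\pi_t:=e^{-bt+m(t)+Y_t}$. Then $\mE[e^{-U_\tau}]=\mE_Q[\pi_\tau]$ for every stopping time $\tau$, and
\begin{equation}\label{upper}
V\le\int\sup_{\tau\ge t}\mE_Q[\pi_\tau]\md X_t .
\end{equation}
If $b\le0$, then $V=\infty$. If $b>0$, then $\mE_Q[\sup_{v\ge t}\pi_v]\le c\,e^{-bt}/(1-e^{-b})$ and $V<\infty$.
\end{Lem}
\begin{proof}
By Fubini's theorem, $U_t=\tilde bt+\int_0^tg(u)\md u+\int_0^t(K(0)-K(t-u))\cdot\md W_u$. Thus
\[
e^{-U_t}=\exp\big(-K(0)\cdot W_t-\tfrac12|K(0)|^2t\big)\,\pi_t ,
\]
and the first factor is the density process of $Q$ with respect to $\mP$. For an admissible $C$ and $y>0$, the stopping time $\varrho_y=\inf\{t:C_t\ge y\}$ is at least $(y-x)^+/\mu$, and $\int e^{-U_t}\md C_t=\int_0^\infty e^{-U_{\varrho_y}}\md y$. This proves \eqref{upper}. Since $\mE_Q[\pi_t]\ge e^{-bt}/c$, we have $\uV=\infty$ for $b\le0$. The claims for $b>0$ follow by summing the second bound in \eqref{osc} over unit intervals.
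\end{proof}

The lemma also shows that $b=-\lim_{t\to\infty}t^{-1}\log\mE[e^{-U_t}]$ is the long-term yield.

\begin{Bem}
By \eqref{rQ}, the long-term mean of the OU rate under $Q$ is $\tilde b-\tilde\sigma^2/a^2$. Section 2.1 of the preprint \cite{eis} uses $b$ instead, so the solution of the equation for the barrier given there has to be lowered by $\tilde\sigma^2/(2a^2)$. The form of the optimal strategy is not affected, and we do not use those formulas.
\end{Bem}

\subsection{The constants $s_L$}
Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\R_+,\R^d)$, and let $f^{[v]}(u)=f(u-v)\one_{[u\ge v]}$ be the right shift, which is an isometry. Denote by $H_L$ the closed linear span of $\{k^{[v]}:0\le v\le L\}$, and by $H_L^\ell$ that of $\{k^{[v]}\one_{[0,\ell]}:0\le v\le L\}$. Let $s_L$ and $s_L(\ell)$ be the norms of the orthogonal projections of $K$ onto $H_L$ and $H_L^\ell$, and put $s=s_\infty:=\|K\|$. Since
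\begin{equation}\label{lag}
\xi_{t-v}=\int_0^tk^{[v]}(t-u)\cdot\md B_u,\qquad 0\le v\le t,
\end{equation}
$s_L(t)$ is the standard deviation of $\mE_Q[Y_t\,|\,\xi_u,\ t-L\le u\le t]$. So $s_L$ measures how much of $Y$ can be seen in a window of length $L$. The next lemma says that a window hardly depends on old noise, and that a slightly longer window reveals only slightly more.

\begin{Lem}\label{lem:window}
Let $L<\infty$, $0\le\eta\le1$ and $\ell\ge L+2$. Then $\|f\one_{(\ell,\infty)}\|\le c\|f\|/\ell$ for all $f\in H_{L+1}$, and
\[
|s_{L+\eta}(\ell)-s_L|\le c\big(\sqrt\eta+1/\ell\big).
\]
\end{Lem}
\begin{proof}
$\bullet$ Consider a finite sum $f=\sum_iw_ik^{[v_i]}$ with $v_i\le L+1$, and let $w(u)=\sum_{v_i\le u}w_i$. Then
\begin{equation}\label{volt}
f(u)=k(0)w(u)+\int_0^uk'(u-v)w(v)\md v .
\end{equation}
Since $k(0)\ne0$ and $k'$ is bounded, Gronwall's lemma yields
\begin{equation}\label{gron}
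\int_0^{L+2}w(u)^2\md u\le c\int_0^{L+2}|f(u)|^2\md u .
\end{equation}
As $w$ is constant on $[L+1,\infty)$, also $|w(L+1)|\le c\|f\|$. For $u\ge L+1$, Equation \eqref{volt} reads
\[
f(u)=w(L+1)k(u-L-1)+\int_0^{L+1}k'(u-v)w(v)\md v ,
\]
so that $|f(u)|\le cu^{-3}\|f\|$. This proves the first claim. It follows that the unit vectors in the directions of $f$ and $f\one_{[0,\ell]}$ differ by at most $c/\ell$. The norm of a projection of $K$ is the supremum of the scalar products of $K$ with the unit vectors of the subspace. Hence $|s_{L+\eta}(\ell)-s_{L+\eta}|\le c/\ell$.

$\bullet$ Now let all $v_i\le L+\eta$, and put $\tilde f=\sum_iw_ik^{[v_i\vee\eta]}$, which corresponds to $w\one_{[\eta,\infty)}$. By \eqref{volt},
\[
f(u)-\tilde f(u)=\int_0^\eta k'(u-v)w(v)\md v\qquad\text{for }u\ge\eta .
\]
Therefore $\|f(\cdot+\eta)-\tilde f(\cdot+\eta)\|\le\|k'\|\int_0^\eta|w(v)|\md v\le c\sqrt\eta\,\|f\|$. Moreover, $\tilde f(\cdot+\eta)\in H_L$ and $\|K(\cdot+\eta)-K\|\le\eta\|k\|$. Thus
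\[
\langle K,f\rangle=\int_0^\eta K\cdot f\md u+\langle K(\cdot+\eta),f(\cdot+\eta)\rangle\le\langle K,\tilde f(\cdot+\eta)\rangle+c\sqrt\eta\,\|f\|\le(s_L+c\sqrt\eta)\|f\| ,
\]
which gives $s_L\le s_{L+\eta}\le s_L+c\sqrt\eta$.
\end{proof}

\begin{Lem}\label{lem:equal}
It holds $0<s_0=|K(0)|^2/(2\|k\|)\le s_L\le s$, and $s_0=s$ if and only if the rate is of OU type. If $k$ has a rational Laplace transform and the rate is not of OU type, then $s_L<s$ for every $L<\infty$.
\end{Lem}
\begin{proof}
From $K'=-k$ we get $\langle K,k\rangle=|K(0)|^2/2$, and hence the formula for $s_0$. The equality $s_0=s$ means that $K$ is a multiple of $K'$. As $K(0)\ne0$ and $K$ vanishes at infinity, this holds if and only if $K(t)=K(0)e^{-at}$ with $a>0$.

Let the Laplace transform $\hat k$ be rational and $s_L=s$, i.e.\ $K\in H_L$. Approximate $K$ by finite sums. By \eqref{gron}, we obtain \eqref{volt} a.e.\ for $f=K$, with a locally square integrable $w$ that is constant on $(L,\infty)$. Taking Laplace transforms gives $\hat K(z)=\Phi(z)\hat k(z)$ for $z>0$, where $\Phi(z)=z\hat w(z)$ extends to an entire function. Since $\hat K(z)=(K(0)-\hat k(z))/z$, the function $\Phi$ is also rational, so it is a polynomial. As $z\to+\infty$ we have $z\hat K(z)\to K(0)$ and $z\hat k(z)\to k(0)\ne0$. Hence $\Phi$ is constant, $K$ is a multiple of $k$, and the rate is of OU type.
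\end{proof}

\section{The Best Strategies with a Bounded Memory}
We begin with a fixed $b$. If a part of $Y$ is invisible in the window, then a strategy with memory $L$ sometimes consumes although a postponement would double the return.

\begin{Lem}\label{lem:gap}
If $s_L<s$, then $V_L<V$ for every $b>0$.
\end{Lem}
\begin{proof}
For $T>0$ put $c_T=bT+2\sup|m|+\log2$ and
\[
\Delta_t=\int_0^t\big(K(t-u)-K(t+T-u)\big)\cdot\md B_u .
\]
For a bounded stopping time $\tau$ one has $\mE_Q[Y_{\tau+T}|\mF_\tau]=Y_\tau-\Delta_\tau$. By Jensen's inequality,
\begin{equation}\label{double}
\mE_Q[\pi_{\tau+T}|\mF_\tau]\ge2\pi_\tau\qquad\text{on }\{\Delta_\tau\le-c_T\}.
\end{equation}
Let $\delta=(s^2-s_L^2)^{1/2}$, $\mathcal W_t=\sigma(\xi_u:t-L-\eta\le u\le t)$ and $\zeta_t=\Delta_t-\mE_Q[\Delta_t|\mathcal W_t]$. The variance of $Y_t-\mE_Q[Y_t|\mathcal W_t]$ is $\|K\one_{[0,t]}\|^2-s_{L+\eta}(t)^2$, and that of $Y_t-\Delta_t$ is at most $\|K\one_{[T,\infty)}\|^2$. By Lemma \ref{lem:window}, we can fix a large $T$, a small $\eta>0$ and a large $t_0$ such that
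\[
\|\zeta_t\|_{L^2(Q)}\ge\delta/2,\qquad\|\Delta_v-\Delta_t\|_{L^2(Q)}\le\delta/4\qquad\text{for }t\ge t_0,\ v\in[t-2\eta,t].
\]
Then $\mE_Q[\Delta_v\zeta_t]\ge\frac12\mE_Q[\zeta_t^2]$. Regressing on $\zeta_t$, we can write
\begin{equation}\label{regr}
\Delta_v=\gamma(v)\zeta_t+\Delta'_v,\qquad v\in[t-2\eta,t],
\end{equation}
where $\gamma\ge1/2$ is deterministic, $\Delta'$ is continuous, and $\zeta_t$ is independent of $\mathcal W_t\vee\sigma(\Delta')$.

Suppose that $V^{\Gamma_n}\to V$ for some sets $\Gamma_n$ with memory $L$, with consumption times $\tau_t^n$. Fix $t\ge t_0+2\eta$ and let
\[
I=[t-2\eta,t],\qquad A_n=\{\Gamma_n\cap[t-\eta,t]\ne\emptyset\}\in\mathcal W_t,\qquad E=\Big\{\max_I\Delta\le-c_T\Big\}.
\]
For $v\in[t-2\eta,t-\eta]$, postpone $\tau_v^n$ by $T$ on the event $\{\tau^n_v\le t,\ \Delta_{\tau_v^n}\le-c_T\}$. This event contains $A_n\cap E$. By \eqref{family} and \eqref{double},
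\[
V-V^{\Gamma_n}\ge\mu\eta\,\mE_Q\Big[\one_{A_n\cap E}\min_I\pi\Big].
\]
Since $\min_I\pi>0$, it follows that $Q[A_n\cap E]\to0$. For every $z>0$, \eqref{regr} gives
\[
Q[A_n\cap E]\ge Q\Big[A_n,\ \max_I\Delta'\le z\Big]\,Q\big[\zeta_t\le-2(z+c_T)\big].
\]
The last factor is positive. Letting $n\to\infty$ and then $z\to\infty$, we obtain $Q[A_n]\to0$.

As $t$ was arbitrary, $\tau^n_{t_0+\eta}\to\infty$ in $Q$-probability. By the maximal bound in Lemma \ref{lem:Q}, the contribution to $V^{\Gamma_n}$ of the income received in $[t_0+\eta,t_0+\eta+1]$ tends to zero. Consuming this income on arrival yields a fixed positive amount instead. For large $n$, the modified strategy has a return larger than $V$, a contradiction.
\end{proof}

To measure the loss, we study one unit of income under a small constant discount rate $\beta>0$. Put
\[
\lambda=\sqrt{2\log(1/\beta)},\qquad\lambda'=\lambda-\lambda^{-1/2},\qquad \Xi=Y_\tau-\beta(\tau-t)\quad\text{for }\tau\ge t .
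\]

\begin{Lem}\label{lem:key}
Let $L\in[0,\infty]$ and $\Lambda=\exp\{s_L\lambda+(s^2-s_L^2)/2\}$. The following holds as $\beta\downarrow0$, uniformly in $t\ge0$.
\begin{itemize}
\item[(a)] $\mE_Q[e^{\Xi}]\le(1+o(1))\Lambda$. For $L<\infty$, this is uniform over the times $\tau=\tau_t$ of all sets with memory $L$. For $L=\infty$, it is uniform over all stopping times $\tau\ge t$.
\item[(b)] There is a set $\Gamma$, depending on $\beta$ but not on $t$, and with memory $L$ if $L<\infty$, such that $\tau=\tau_t$ fulfils
\[
\mE_Q[e^\Xi]\ge(1-o(1))\Lambda,\qquad\mE_Q[e^{\theta\Xi}]\ge1-\beta+\theta(s_L\lambda-c\log\lambda)\quad\text{for }0<\theta\le1 .
\]
One can take $\Gamma=\{v\ge\lambda^4:\xi_v-m'(v)\ge\|k\|\lambda'\}$ for $L=0$, and $\Gamma=\{v\ge\lambda^4:Y_v\ge s\lambda'\}$ for $L=\infty$.
\end{itemize}
\end{Lem}
\begin{proof}
We use three time scales,
\[
h=\lambda^{-8},\qquad\eta=\lambda^{-1/4},\qquad\ell=\lambda^4 .
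\]
It suffices to consider $t\ge\ell$. Indeed, let $t<\ell$. In (a), the event $\{\tau<\ell\}$ contributes at most $c\ell=o(\Lambda)$ by \eqref{osc}, and on its complement $\tau$ equals $\tau_\ell$ (or $\tau\vee\ell$ if $L=\infty$). In (b), we will have $\Gamma\subset[\ell,\infty)$, so that replacing $t$ by $\ell$ changes $\Xi$ by at most $\beta\ell=o(1)$.

\medskip\noindent
$\bullet$ \emph{Step 1: decomposition of $Y$.} For $n\ge0$ let $t_n=(\lceil t/h\rceil+n)h$ and $I_n=(t_n-h,t_n]$. Define $N$ by $\tau\in I_N$, with $N=\infty$ if $\tau=\infty$. For finite $N$ we have $|\tau-t-Nh|\le h$. Put
\[
J_n(f)=\int_{t_n-\ell}^{t_n}f(t_n-u)\cdot\md B_u .
\]
Write $K\one_{[0,\ell]}=f_1+f_2+f_3$, where $f_1$ is the projection of $K$ onto $H^\ell_{L+h}$ and $f_1+f_2$ is its projection onto $H^\ell_{L+2\eta}$. For $L=\infty$ take $f_2=f_3=0$. By Lemma \ref{lem:window} and the decay of $K$,
\begin{equation}\label{norms}
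\hat s:=\|f_1\|=s_L+O(\lambda^{-4}),\qquad\|f_2\|^2=O(\lambda^{-1/8}),\qquad\|f_3\|^2\to s^2-s_L^2 .
\end{equation}
Let $\hat Y_n=J_n(f_1)$, $R_n=J_n(f_2)$ and $Z_n=J_n(f_3)$. Their joint law does not depend on $n$. The error $e_n=\sup_{v\in I_n}|Y_v-\hat Y_n-R_n-Z_n|$ comes from the oscillation of $Y$ on $I_n$ and from the noise before time $t_n-\ell$. By \eqref{osc} and (A),
\begin{equation}\label{err}
Q[e_n>y]\le c\,e^{-\lambda^4y^2/c},\qquad y\ge0 .
\end{equation}

\noindent
$\bullet$ \emph{Step 2: a pathwise bound.} Let $\chi_n$ be random variables with $Q[\chi_n>y]\le ce^{-y^2/(2\kappa^2)}$ for $y\ge0$, where $0<\kappa\le c$. Since $e^{-\lambda^2/2}=\beta$, we have for $z\ge0$
\[
Q\Big[\sup_n\Big(\chi_n-\frac{\beta nh}3\Big)>\kappa\lambda+z\Big]\le c\beta\sum_{n\ge0}e^{-\lambda(z+\beta nh/3)/\kappa}\le c\lambda^7e^{-\lambda z/c}.
\]
Apply this to $\hat Y_n$ with $\kappa=\hat s$, and to $e_n$ with $\kappa=c\lambda^{-2}$. It follows that
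\[
S:=\beta h+\Big(\sup_n\Big(\hat Y_n-\frac{\beta nh}3\Big)-\hat s\lambda\Big)^++\sup_n\Big(e_n-\frac{\beta nh}3\Big)
\]
fulfils $\mE_Q[e^{pS}]\to1$ for every $p>0$. Let $y_0=\hat s\lambda-\lambda^{1/3}$, $n_0=\lambda/(\beta h)$ and $D=\{N\le n_0,\ \hat Y_N\ge y_0\}$. Splitting $\beta Nh$ into three equal parts, we get for large $\lambda$
\begin{equation}\label{path}
\Xi\le\hat s\lambda+S+R_N+Z_N-\lambda^{1/3}\one_{D^c}\qquad\text{on }\{N<\infty\}.
\end{equation}
This proves (a) for $L=\infty$. In Steps 3 to 5, let $L<\infty$ and let $\tau=\tau_t$ belong to a set $\Gamma$ with memory $L$.

\medskip\noindent
$\bullet$ \emph{Step 3: a rough bound for the residuals.} Let $\mG_n$ be generated by $\mF_{t_n-\ell}$, the $Q$-null sets and the variables $J_n(f)$, $f\in H^\ell_{L+h}$. Define $\mG_n'\supset\mG_n$ in the same way with $H^\ell_{L+2\eta}$. By orthogonality, $(R_n,Z_n)$ is independent of $\mG_n$, and $Z_n$ is independent of $\mG_n'$. By \eqref{lag}, the path of $\xi$ on $[t_n-h-L,t_n]$ is $\mG_n$-measurable, and its path on $[t_n-2\eta-L,t_n]$ is $\mG_n'$-measurable. Therefore
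\[
\{N=n\}\subset A_n:=\{\tau>t_n-\ell\}\cap\big\{\Gamma\cap[t\vee(t_n-h),t_n]\neq\emptyset\big\}\in\mG_n .
\]
On $A_n$ we have $t_n-\ell<\tau\le t_n$. So at most $\ell/h+1$ of these events occur simultaneously, and $\sum_nQ[A_n]\le2\lambda^{12}$. By independence, for every Borel function $\varphi\ge0$,
\begin{equation}\label{rough}
\mE_Q[\varphi(R_N,Z_N)]\le\sum_n\mE_Q[\one_{A_n}\varphi(R_n,Z_n)]\le2\lambda^{12}\,\mE_Q[\varphi(R_0,Z_0)] .
\end{equation}
The variance of $R_0$ is $O(\lambda^{-1/8})$. Hence \eqref{rough} yields
\begin{equation}\label{R}
\mE_Q\big[e^{p|R_N|}\one_{[|R_N|>z]}\big]\to0\qquad\text{for all }p,z>0 .
\end{equation}

\noindent
$\bullet$ \emph{Step 4: on $D$, the factor $2\lambda^{12}$ can be removed.} We claim that, uniformly in $\varphi\ge0$,
\begin{equation}\label{sharp}
\mE_Q[\one_D\,\varphi(Z_N)]\le(1+o(1))\,\mE_Q[\varphi(Z_0)] .
\end{equation}
We have
\[
D\cap\{N=n\}\subset A_n':=\{\tau>t_n-\ell\}\cap\{\tau_{t\vee(t_n-2\eta)}\in I_n\}\cap\{\hat Y_n\ge y_0\}\in\mG_n' .
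\]
As in Step 3, it is enough to show $\sum_{n\le n_0}Q[A_n']\le1+o(1)$. By Bonferroni's inequality, this follows from
\begin{equation}\label{pairs}
\sum_{j<n\le n_0}Q[A_j'\cap A_n']\to0 .
\end{equation}
On $A_j'$, the set $\Gamma$ has a point in $I_j\cap[t,\infty)$. On $A_n'$ with $n>j$, such a point must lie in $(t_n-\ell,t_n-2\eta)$. Thus only pairs with $v:=t_n-t_j\in[\eta,\ell]$ contribute, and there are at most $\lambda^{21}/\beta$ of them.

For such a pair, the variance of $\hat Y_n-\hat Y_j$ is $\|f_1-f_1^{[v]}\|^2$. Fix $u_0>0$ with $\|K\one_{[u_0,\infty)}\|\le s_L/4$. Since $\langle f_1,K\rangle=\hat s^2$, we have $\langle f_1-f_1^{[u]},K\rangle\ge\hat s^2/2$ for $u\ge u_0$ and large $\lambda$. Hence $\|f_1-f_1^{[u]}\|\ge\hat s^2/(2s)$. Taking $u=\lceil u_0/v\rceil v$ and using the triangle inequality, we get
\[
\|f_1-f_1^{[v]}\|\ge\frac{\hat s^2}{2s\lceil u_0/v\rceil}\ge\frac\eta c .
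\]
So the variance of $\hat Y_j+\hat Y_n$ is at most $4\hat s^2-\eta^2/c$, and
\[
Q[A_j'\cap A_n']\le Q[\hat Y_j+\hat Y_n\ge2y_0]\le\exp\Big\{-\frac{y_0^2}{2\hat s^2}\Big(1+\frac{\eta^2}c\Big)\Big\}\le\beta\exp\big\{c\lambda^{4/3}-\lambda^{3/2}/c\big\}.
\]
This proves \eqref{pairs} and \eqref{sharp}.

\medskip\noindent
$\bullet$ \emph{Step 5: proof of (a).} By \eqref{path}, \eqref{rough} and the Cauchy--Schwarz inequality,
\[
\mE_Q[\one_{D^c}e^{\Xi-\hat s\lambda}]\le c\lambda^6e^{-\lambda^{1/3}}\to0 .
\]
Let $q>1$ and $2/p+1/q=1$. By H\"older's inequality, \eqref{R} and \eqref{sharp},
\[
\mE_Q[\one_De^{\Xi-\hat s\lambda}]\le\mE_Q[e^{pS}]^{1/p}\,\mE_Q[e^{pR_N}]^{1/p}\,\mE_Q[\one_De^{qZ_N}]^{1/q}\le(1+o(1))\,e^{q(s^2-s_L^2)/2}.
\]
None of the estimates depends on $t$ or $\Gamma$. Since $(\hat s-s_L)\lambda\to0$ and $q>1$ is arbitrary, (a) follows.

\medskip\noindent
$\bullet$ \emph{Step 6: proof of (b).} For $L<\infty$, choose a finite sum $f=\sum_iw_ik^{[v_i]}$ with $v_i\le L$, within distance $\lambda^{-4}$ of the projection of $K$ onto $H_L$. For $L=0$, take the projection $f=s_0k/\|k\|$ itself. Put $G_v=\sum_iw_i\xi_{v-v_i}$ for $v\ge\ell$. Since $\bar f:=f\one_{[0,\ell]}\in H^\ell_{L+h}$, Lemma \ref{lem:window} and \eqref{norms} give $\|f-\bar f\|=O(\lambda^{-4})$ and
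\[
\|\bar f-f_1\|^2=\|\bar f\|^2-2\langle\bar f,K\rangle+\hat s^2=O(\lambda^{-4}).
\]
Thus $G_{t_n}-\hat Y_n$ has variance $O(\lambda^{-4})$. The same is true for $L=\infty$ with $G=Y$. For $L\in\{0,\infty\}$ we use the set named in the lemma. Otherwise let
\[
\Gamma=\{v\in h\mathbb N:\ v\ge\ell,\ G_v\ge s_L\lambda'\},
\]
which has memory $L$. Put $n_1=1/(\lambda\beta h)$, and let $D_0$ be the event that
\begin{itemize}
\item[(i)] $\hat Y_n\ge\hat s(\lambda-\frac12\lambda^{-1/2})$ for some $n\le n_1$, and
\item[(ii)] $e_n$, $|G_{t_n}-\hat Y_n|$ and $\sup_{v\in I_n}|\xi_v-\xi_{t_n}|$ are at most $\lambda^{-3/4}$ for all $n\le n_1$.
\end{itemize}
The variables $\hat Y_n$ with $n$ a multiple of $\lceil\ell/h\rceil$ are independent. So (i) contains at least $1/(2\lambda^5\beta)$ independent trials, each with success probability at least $\beta e^{\sqrt\lambda/2}/(c\lambda)$. It therefore fails with probability $o(\beta)$. By \eqref{osc} and \eqref{err}, (ii) fails with probability at most $c\,n_1e^{-\lambda^{5/2}/c}=o(\beta)$. Hence $Q[D_0]\ge1-\beta$ for small $\beta$.

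Recall that $m'(v)=O(\lambda^{-8})$ for $v\ge\ell$. On $D_0$, for each of the three choices of $\Gamma$, the index $n$ from (i) fulfils $t_n\in\Gamma$, so that $N\le n_1$. Further, $\tau\in\Gamma$ and (ii) imply $\hat Y_N\ge s_L\lambda'-c\lambda^{-3/4}$. Consequently $D_0\subset D$, and
\begin{equation}\label{low}
\Xi\ge s_L\lambda-c\lambda^{-1/2}+R_N+Z_N\qquad\text{on }D_0 .
\end{equation}
Note that \eqref{rough}, \eqref{R} and \eqref{sharp} are trivially true for $L=\infty$. The measure $Q[D_0,\ Z_N\in\cdot\,]$ has mass tending to one, and by \eqref{sharp} it is at most $1+o(1)$ times the law of $Z_0$. Hence it converges weakly to the centred normal law with variance $s^2-s_L^2$. By \eqref{R}, $R_N\one_{D_0}\to0$ in probability. All this holds along any sequence of pairs $(\beta,t)$ with $\beta\to0$ and $t\ge\ell$. So \eqref{low} and Fatou's lemma give the first bound in (b).

Finally, Jensen's inequality and \eqref{rough} yield
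\[
\mE_Q[\one_{D_0}|R_N+Z_N|]\le\log\big(1+\mE_Q[e^{|R_N+Z_N|}]\big)\le c\log\lambda .
\]
The second bound now follows from \eqref{low} and $\mE_Q[e^{\theta\Xi}]\ge\mE_Q[\one_{D_0}(1+\theta\Xi)]$.
\end{proof}

We can now let $\tilde b$ decrease to the level at which the value becomes infinite.

\begin{Satz}\label{crit}
Assume (A), and fix $k$, $g$, $x$, $\mu$ and $L\in[0,\infty]$. Let $\lambda=\sqrt{2\log(1/b)}$. As $b\downarrow0$,
\[
\uV\sim\frac\mu b\,e^{m_\infty+s^2/2}\qquad\text{and}\qquad V_L\sim\uV\,\exp\Big\{s_L\lambda-\frac{s_L^2}2\Big\}.
\]
The constant barrier $r^*=\tilde b-|K(0)|^2+\|k\|(\lambda-\lambda^{-1/2})$ has the return $(1-o(1))V_0$. Consuming whenever $Y_t\ge s(\lambda-\lambda^{-1/2})$ has the return $(1-o(1))V$.
\end{Satz}
\begin{proof}
If a bounded measurable function $\varphi$ has a limit at infinity, then $b\int e^{-bt}\varphi(t)\md X_t\to\mu\varphi(\infty)$. Since $e^{bt}\mE_Q[\pi_t]$ does not depend on $b$ and tends to $e^{m_\infty+s^2/2}$, this gives the first formula. Now take $\beta=b$. For $\tau\ge t$,
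\[
e^{-bt}\inf_{v\ge t}e^{m(v)}\,\mE_Q[e^\Xi]\le\mE_Q[\pi_\tau]\le e^{-bt}\sup_{v\ge t}e^{m(v)}\,\mE_Q[e^\Xi].
\]
Inserting Lemma \ref{lem:key} into \eqref{family} and \eqref{upper}, we obtain $V_L\sim\mu b^{-1}e^{m_\infty}\Lambda$, which is the second formula. By \eqref{rQ}, the two strategies in the statement have the same times $\tau_t$ as those in Lemma \ref{lem:key}(b) for $t\ge\lambda^4$. Since $b\lambda^4\to0$, discarding the earlier income does not change the lower bound.
\end{proof}

The loss is not tied to an exploding value. Keep $b>0$ fixed and speed up the mean reversion by putting $k^\eps(t)=k(t/\eps)/\eps$ and $g^\eps(t)=g(t/\eps)$. This leaves $r_0$, $\tilde b$, $K(0)$ and $b$ unchanged. We mark the quantities of the new model by $\eps$.

\begin{Satz}\label{fast}
Assume (A), and fix $b>0$ and $L\in[0,\infty]$. As $\eps\downarrow0$,
\[
V^\eps_{\eps L}-\uV^\eps\sim\Big(x+\frac\mu b\Big)\,s_L\sqrt{\eps\log(1/\eps)} .
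\]
In particular, $(V_0^\eps-\uV^\eps)/(V^\eps-\uV^\eps)\to s_0/s$, and this fraction is reached by time-dependent barriers.
\end{Satz}
\begin{proof}
We have $K^\eps(t)=K(t/\eps)$ and $m^\eps(t)=\eps m(t/\eps)=O(\eps)$. By Brownian scaling, $(\sqrt\eps\,\xi^\eps_{\eps v},Y^\eps_{\eps v}/\sqrt\eps)_{v\ge0}$ has the same $Q$-law as $(\xi,Y)$, and memory $\eps L$ turns into memory $L$. Hence
\[
\mE_Q[\pi^\eps_\tau]=e^{-bt+O(\eps)}\,\mE_Q[e^{\theta\Xi}]\qquad\text{with }\theta=\sqrt\eps,\quad\beta=b\sqrt\eps ,
\]
where $\Xi$ belongs to the rescaled times $t/\eps$ and $\tau/\eps$. For $\tau=t$ this gives $\uV^\eps=x+\mu/b+O(\eps)$. By Jensen's inequality and Lemma \ref{lem:key}(a),
\[
\mE_Q[e^{\theta\Xi}]\le\mE_Q[e^\Xi]^\theta\le1+\theta s_L\lambda+O(\theta).
\]
The strategy of Lemma \ref{lem:key}(b), which is a time-dependent barrier if $L=0$, achieves at least $1+\theta s_L\lambda-O(\theta\log\lambda)$. It remains to integrate with respect to $e^{-bt}\md X_t$ and to note that $\lambda^2=\log(1/\eps)+O(1)$.
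\end{proof}

\begin{Thm}\label{main}
Assume (A), and fix $k$, $g$, $x\ge0$ and $\mu>0$. The following statements are equivalent.
\begin{itemize}
\item[(1)] The rate is of OU type.
\item[(2)] For every $b>0$, a (possibly time-dependent) barrier strategy is optimal.
\item[(3)] $V_0=V$ for some $b>0$.
\item[(4)] $\limsup_{b\downarrow0}V_0/V>0$.
\end{itemize}
For every kernel satisfying (A) and every $L<\infty$,
\begin{equation}\label{ratio}
\frac{V_L}V\sim\exp\Big\{-(s-s_L)\sqrt{2\log(1/b)}+\frac{s^2-s_L^2}2\Big\}\qquad\text{as }b\downarrow0 .
\end{equation}
In a multi-factor Vasicek model which satisfies (A) and is not of OU type, the following holds for every $L<\infty$: $V_L<V$ for all $b>0$, and $V_L/V\to0$ as $b\downarrow0$.
\end{Thm}
\begin{proof}
Formula \eqref{ratio} follows from Proposition \ref{crit}. If (1) fails, then $s_0<s$ by Lemma \ref{lem:equal}. So (3) fails by Lemma \ref{lem:gap}, and (4) fails by \eqref{ratio}. The same argument proves the last assertion. Clearly, (2) implies (3) and (4).

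The implication from (1) to (2) is, up to a deterministic shift of the rate, the result of \cite{eis}. We recall a short argument. Under (1), $Y=\xi/a$ is an OU process under $Q$. The problem of stopping the Markov process $(t,Y_t)$ with the gain $e^{-bt+m(t)+y}$ has the value function $e^{-bt+m(t)+y}\psi(t,y)$, where
\[
\psi(t,y)=\sup_\tau\mE_Q\big[\exp\{-b\tau+m(t+\tau)-m(t)-y(1-e^{-a\tau})+Y_\tau\}\big]\ge1 .
\]
The function $\psi$ is non-increasing in $y$, and it is lower semicontinuous by Fatou's lemma. So the set $\{\psi=1\}$ is closed, and by \eqref{rQ} it describes a barrier strategy. By Lemma \ref{lem:Q}, the continuous gain process $\pi$ has an integrable supremum and tends to zero. Under these conditions, the first time from $t$ on at which value and gain coincide is optimal among all stopping times $\tau\ge t$, see \cite[Section 2]{ps}. By \eqref{family} and \eqref{upper}, this barrier strategy is optimal.
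\end{proof}

Proposition \ref{crit} also shows what the household should watch instead. For small $b$, a single barrier is still almost optimal if it is placed on the expected total $Y$ of the future deviations of the rate. The OU process is the only member of our class for which $Y$ is a function of time and the current rate.

\begin{Bsp}
Let $d=1$, $g=0$ and $k(t)=e^{-t}+ae^{-at}$ with $a>0$. This is a Vasicek model with two factors and one Brownian motion, so the household observes nothing but the path of the short rate. Here $K(t)=e^{-t}+e^{-at}$, $b=\tilde b-2$ and
\[
s^2=\frac{a^2+6a+1}{2a(a+1)},\qquad\|k\|^2=as^2,\qquad\frac{s_0}s=\frac{4\sqrt a\,(a+1)}{a^2+6a+1}.
\]
For $a=1$ we are in the setting of \cite{eis}, and a barrier is optimal. For every $a\ne1$, however close to $1$, the strategies with any fixed memory $L$ earn a vanishing fraction of the value as $\tilde b\downarrow2$.

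By Proposition \ref{crit}, $V_0/\uV=(V/\uV)^{s_0/s+o(1)}$. The exponent $s_0/s$ equals $15/17$ for $a=9$ and about $0.38$ for $a=100$, and it tends to zero as $a\to\infty$. So, over the two-factor models, barriers do not even secure a fixed positive power of the optimal gain factor $V/\uV$.

Finally, replacing $r_t$ by $\kappa r_{\kappa t}$ with $\kappa>0$ multiplies $b$ by $\kappa$ and, for $x=0$, leaves $V_0/V$ unchanged. Hence, for every prescribed $b>0$, there are two-factor Vasicek models in which all barrier strategies earn an arbitrarily small fraction of the value.
\end{Bsp}

\end{document}
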